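\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ub}{\bar u}

\begin{document}

\title{Price of Anarchy of Trembling-Hand Perfect Pure Equilibria for Generalized Second Price Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pure Price Of Anarchy (POA) of the Generalized Second Price auction (GSP) is usually studied under the assumption that nobody overbids, and it then lies between 1.259 and 1.282. We drop this assumption and ask instead that the equilibrium be trembling-hand perfect, that is, robust to some small independent mistakes in the bids. For the complete-information model with $n$ advertisers and $n$ ad slots, we obtain two results: (1) The POA over perfect pure equilibria is exactly $2/\sqrt3\approx1.155$ for every $n\geq3$, and (2) An efficient perfect pure equilibrium exists whenever the values are positive and distinct and so are the click-through rates. In particular, the lower bound of 1.259 comes from equilibria that do not survive small mistakes.
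\end{abstract}

\section{Introduction}
The Generalized Second Price auction (GSP) fills ad slots of decreasing click-through rate (CTR) in the order of the bids, and charges each advertiser the next bid per click \cite{EOS,V}. It has many pure Nash equilibria, and some are arbitrarily inefficient. Work on its Price of Anarchy (POA) excludes these by assuming that advertisers are conservative, meaning that they never bid above their values.

Under this assumption, Paes Leme and Tardos \cite{PT} bounded the pure POA by 1.618, and Caragiannis et al.\ \cite{C} lowered the bound to 1.282. The value for three slots is 1.259 \cite{C,LP}, and Lucier and Paes Leme \cite{LP} conjectured that it is the same for any larger number. Ding, Wu, Qin and Liu \cite{D} treated four slots and cyclic permutations. They also pointed out that the weak feasibility condition behind the general bounds is too coarse to give the exact answer.

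The reason for excluding overbidding is that it hurts an advertiser if the others bid unexpectedly. The standard form of this argument is Selten's trembling-hand perfection \cite{S}, and it excludes more than overbidding. In the tight example of \cite{D}, the winner of the first slot bids its full value 0.53 and pays 0.15. Any single opponent who bid just under 0.53 by mistake would make it regret this bid. We ask how inefficient GSP can be once the argument is applied in full. For pure equilibria and $n\ge3$ the answer is exactly $2/\sqrt3$. Thus at most 13.4\% of the optimal welfare is lost, whereas conservative Nash equilibria can lose more than 20\%.

Earlier work on refinements of GSP has concentrated on the locally envy-free equilibria of \cite{EOS,V}, which are efficient. Hashimoto \cite{H} tests them against a noise bidder who rarely enters. Milgrom and Mollner relate them to test-set equilibrium \cite{MM} and extended proper equilibrium \cite{MM2}, and Norman \cite{N} relates them to evolutionary stability. The idea that a rare competing bid constrains an otherwise indifferent advertiser comes from this literature. Perfection alone does not imply efficiency, and we know of no earlier welfare bound for it beyond those for conservative advertisers. Our results do not address the conjecture of \cite{LP}, which concerns all conservative equilibria.

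\section{Preliminaries}
There are $n\geq2$ advertisers with commonly known values $v_i\geq0$ per click, not all zero, and $n$ slots with CTRs $1=\alpha_1\geq\cdots\geq\alpha_n\geq0$. Bids lie in $[0,B]$, where $B>\max_i v_i$, and ties are broken by a fixed priority order. Given the bids, we index advertisers by their slots. The advertiser in slot $k$ has value $w_k$, bids $b_k$ and pays $b_{k+1}$ per click, with $b_{n+1}=0$. Write
\[
z_k(w)=\alpha_k(w-b_{k+1}),\quad u_k=z_k(w_k),\quad P_k=\alpha_kb_{k+1},\quad S_k=\alpha_kw_k=u_k+P_k .
\]
The welfare is $SW=\sum_kS_k$, and $OPT$ is the welfare when advertisers are sorted by value.

A pure Nash equilibrium $\boldsymbol b$ is \emph{perfect} if for each $k$ there are distributions $\mu_k^t$ and bids $\beta_k^t$, $t=1,2,\ldots$, such that:
\begin{itemize}
\item $\mu_k^t$ has full support on $[0,B]$ and converges weakly to the point mass at $b_k$;
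\item $\beta_k^t\to b_k$, and $\beta_k^t$ is a best response when the opponents $i\neq k$ bid independently according to $\mu_i^t$.
\end{itemize}
It is \emph{strongly perfect} if in addition $\mu_k^t(\{b_k\})\to1$ and $\beta_k^t=b_k$. These definitions follow the weak and strong extensions of Selten's concept to infinite games \cite{SS}. The \emph{perfect POA}, denoted $POA^*_n$, is the supremum of $OPT/SW$ over all values, CTRs and perfect pure equilibria.

Throughout, $x^+=\max\{x,0\}$, $K=3+2\sqrt3\approx6.4641$ and $\kappa=1/K=2/\sqrt3-1$. The constant $K$ is chosen so that
\begin{equation}\label{key}
1/\alpha+(K+1)\alpha\geq2\sqrt{K+1}=K-1\qquad\text{for all }\alpha>0 .
\end{equation}

\section{Perfect Equilibria of GSP}
A \emph{ladder} consists of CTRs $\alpha_1\geq\cdots\geq\alpha_n>0$, bids $b_1\geq\cdots\geq b_{n+1}\geq0$ and values $w_k\geq b_k$ such that
\begin{align}
u_j&\geq z_k(w_j)&&\text{for }j<k,\tag{D}\\
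u_k&\geq\alpha_j(w_k-b_j)&&\text{for }j<k,\tag{U}\\
w_j-b_j&\geq\min\{r_{j-1},r_j\}\,(w_j-b_{j+1})&&\text{for all }j.\tag{P}
\end{align}
Here $r_j=\alpha_{j+1}/\alpha_j$, $r_0=1$ and $r_n=0$. Conditions (D) and (U) say that nobody wants to move down or up. Condition (P) is what perfection adds.

\begin{theorem}\label{ladder}
In a perfect pure equilibrium nobody overbids, and the slots of positive CTR form a ladder. Discarding the other slots and their advertisers changes neither $SW$ nor $OPT$.
\end{theorem}
\begin{proof}
A bid $\beta$ above the value $w$ is never better than the bid $w$, and it is strictly worse when all opponents bid in $(w,\beta)$. By full support, $\beta_k^t\leq w_k$, and so $b_k\leq w_k$. Conditions (D) and (U) follow by deviating to just above $b_{k+1}$ and $b_j$, respectively; ties only improve the slot obtained. If $\alpha_k=0<\alpha_j$, then (U) gives $w_k\leq b_j\leq w_j$, which proves the last claim.

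Suppose (P) fails at $j$. Put $w=w_j$, $c=b_{j+1}$ and $m=\min\{r_{j-1},r_j\}$. Then $m>0$ and $b_j>c$. Choose $\beta_0\in(c,b_j)$ and then a sufficiently small $\varepsilon>0$ such that
\begin{equation}\label{viol}
w-\beta_0<m(w-c-\varepsilon).
\end{equation}
If some opponents also bid $b_j$, they occupy slots $i,\ldots,j-1$, and these slots all have CTR $\alpha_{j-1}$. Indeed, $u_{j-1}>0$ by (D), so advertiser $j-1$ would otherwise move up to slot $i$.

Let $X$ be the random set of opponents that $j$ overtakes by raising its bid from $\beta_0$ to $\beta_j^t$. For large $t$, $\Pr[X\neq\emptyset]>0$. Say that an opponent \emph{strays} if its bid is more than $\varepsilon$ from its equilibrium bid. By independence, the probability that some $k$ lies in $X$ while an opponent other than $k$ strays is $o(\Pr[X\neq\emptyset])$. Outside this event, a nonempty $X$ either is a single opponent, with nobody else straying, or consists of opponents tied with $j$, with nobody straying.

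If $X$ comes from slots above $j$, raising the bid gains at most $\alpha_{j-1}(w-\beta_0)-\alpha_j(w-c-\varepsilon)$. If $X$ comes from below, it gains at most $\alpha_j(w-\beta_0)-\alpha_{j+1}(w-c-\varepsilon)$. By \eqref{viol}, both are negative constants. Payoffs are bounded, so $\beta_0$ is strictly better than $\beta_j^t$ for large $t$, a contradiction.
\end{proof}

\noindent\textbf{Example} The tight example of \cite{D} has $r_1=0.55$, $w_1=b_1=0.53$ and $b_2=0.15$. It violates (P), so it is not perfect.

\begin{theorem}
If $v_1>\cdots>v_n>0$ and $\alpha_1>\cdots>\alpha_n>0$, there is an efficient perfect pure equilibrium.
\end{theorem}
\begin{proof}
For $j\geq2$ take the bids $b_j=v_j-r_{j-1}(v_j-b_{j+1})$ of \cite{EOS,V}, and let $b_1=v_1-r_1(v_1-b_3)$. They are positive and strictly decreasing, and $z_k(v)-z_{k+1}(v)=(\alpha_k-\alpha_{k+1})(v-v_{k+1})$. Moving up costs more than the incumbent pays, so every change of slot is strictly unprofitable.

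Let advertiser 1 switch to a uniform bid with probability $\varepsilon$, advertiser 2 with probability $\varepsilon^2$, and each other advertiser with probability $\varepsilon^3$. On the open interval of bids $\beta$ that keep $j$ in its slot, the derivative of its expected utility is a positive multiple of
\begin{align*}
&\alpha_{j-1}(v_j-\beta)-\alpha_j(v_j-b_{j+1})+o(1)&&\text{if }j\geq2,\\
&(v_1-\beta)-\alpha_2(v_1-b_3)+o(1)&&\text{if }j=1,
\end{align*}
uniformly in $\beta$. The leading term is decreasing and vanishes at $b_j$. Hence best responses exist for small $\varepsilon$ and converge to $b_j$.
\end{proof}

\section{Perfect POA for $n\geq3$}

\begin{theorem}\label{main}
$POA^*_n=2/\sqrt3$ for every $n\geq3$. The supremum is the same over strongly perfect pure equilibria.
\end{theorem}

By Theorem \ref{ladder}, the upper bound follows if every ladder satisfies
\begin{equation}\label{goal}
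KL\leq SW,\qquad\text{where }L=OPT-SW .
\end{equation}
We prove three lemmas, then prove \eqref{goal} by induction, and finally give a matching example.

\subsection{Three lemmas}
Consider any list of advertisers in slots with CTRs $\gamma_1\geq\gamma_2\geq\cdots$, and let $N(t)$ count the values above $t$. Its \emph{loss}, the welfare gained by sorting it, equals
\begin{equation}\label{level}
\int_0^\infty\Big(\sum_{i\leq N(t)}\gamma_i-\sum_{i:\ \text{value of }i>t}\gamma_i\Big)dt .
\end{equation}
Hence a new first entry with CTR $\gamma_0\geq\gamma_1$ and value $\omega$ raises the loss by
\begin{equation}\label{insert}
\int_\omega^\infty(\gamma_0-\gamma_{N(t)})\,dt=\sum_{i\geq1}(\gamma_{i-1}-\gamma_i)y_i ,
\end{equation}
where $y_1\geq y_2\geq\cdots$ are the numbers $(w_k-\omega)^+$ of the old entries.

Fix a ladder with $\alpha_1=1$. Call $j$ a \emph{record} if $w_j\geq w_k$ for all $k>j$. Let $L_j$ be the loss of the list $j,\ldots,n$, and put $g_k=\alpha_k(b_k-b_{k+1})$ and $G_j=\sum_{k\geq j}g_k$. Note that $G_j\leq\alpha_jb_j$. We use two elementary inequalities, valid for real $\lambda$ and positive $u,S,\theta,x,p$:
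\begin{equation}\label{elem}
u\big(\lambda+\theta\ln(S/u)\big)\leq\theta e^{\lambda/\theta-1}S,\qquad e^x\geq(ex/p)^p .
\end{equation}

\begin{lemma}\label{gaps}
Suppose $j$ is not a record, and let $\ell>j$ have the largest value among $j,\ldots,n$. Write $S,u,r$ for $S_j,u_j,r_j$, and read $u\ln(1/u)$ as $0$ if $u=0$. Then
\begin{enumerate}
\item[(a)] $L_j\leq z_j(w_\ell)-u_\ell+G_{j+1}$ and $L_j\leq g_j-(u-rS)^++G_{j+1}$;
\item[(b)] $G_{j+1}\leq u\ln(S/u)$, and if $u\leq rS$ then $G_{j+1}\leq(1-r)u+u\ln(rS/u)$;
\item[(c)] $KG_{j+1}-P_{j+1}\leq u\big(0.082+(K-1)\ln(S/u)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (D) and (U), $\alpha_kw_i\leq u_i+P_k+g_k$ for all $i,k$. Summing over an optimal assignment of $j,\ldots,n$ that sends $\ell$ to slot $j$ gives $L_j\leq G_j$. Using the exact term for $\ell$ gives the first bound in (a). Advertiser $j$ moves down, so its term is also at most $rS$, which gives the second.

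If $u=0$, then (D) forces $G_{j+1}=0$. Otherwise (D) gives $\alpha_k\leq u/(w_j-t)$ for $k>j$ and $t\in[b_{k+1},b_k]$. So $G_{j+1}\leq\int_0^{b_{j+1}}\min\{\alpha_{j+1},u/(w_j-t)\}\,dt$, which yields (b). With $s=(w_j-b_{j+1})/(w_j-b_{j+2})$ we likewise get $g_{j+1}\leq(1-s)u$ and $G_{j+2}\leq u\ln(sS/u)$. Now (c) follows from $P_{j+1}\geq G_{j+2}$ and
\[
K(1-s)+(K-1)\ln s\leq1+(K-1)\ln(1-\kappa)<0.082 .\qedhere
\]
\end{proof}

The next two lemmas limit how far the values in lower slots can exceed the value in the first slot. For $\omega,\ub\geq0$ and $a\in(0,1]$, say that $(\omega,\ub)$ \emph{screens} a set $Q$ of slots \emph{with ratio} $a$ if
\[
z_k(\omega)\leq\ub\quad\text{and}\quad u_k\geq w_k-\omega+a\ub\qquad\text{for all }k\in Q .
\]
It then screens $Q$ with every smaller ratio as well. By (D), (U) and (P), the pair $(w_1,u_1)$ screens $\{2,\ldots,n\}$ with ratio $\alpha_2$. Since $u_k=\alpha_k(w_k-\omega)+z_k(\omega)$, screening implies
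\begin{equation}\label{height}
(1-\alpha_k)(w_k-\omega)\leq\min\{\alpha_k\omega,\ub\}-a\ub .
\end{equation}
For $t<\max_{k\in Q}w_k$ let $x(t)=\min\{\alpha_k:k\in Q,\ w_k>t\}$. For $y>0$ define
\[
\psi_{\omega,\ub}(y)=\min\Big\{\frac{\omega-a\ub}{\omega+y},\frac{(1-a)\ub}{y}\Big\}-(1-a).
\]
The inequality $a-x\leq\psi_{\omega,\ub}(y)$ is equivalent to $(1-x)y\leq\min\{x\omega,\ub\}-a\ub$. So \eqref{height} gives
\begin{equation}\label{psi}
a-x(\omega+y)\leq\psi_{\omega,\ub}(y).
\end{equation}

\begin{lemma}\label{area}
$\int_0^\infty\psi_{\omega,\ub}(y)^+\,dy\leq\kappa a\omega$.
\end{lemma}
\begin{proof}
If $a=1$ or $\omega=0$, then $\psi\leq0$. Otherwise scale so that $\omega=1$, and write $u=\ub$. By the equivalence above, the integral equals
\[
\int_0^a\frac{(\min\{x,u\}-au)^+}{1-x}\,dx .
\]
This is nonincreasing in $u\geq a$, so assume $u\leq a$ and put $q=\sqrt{(1-a)/(1-u)}\leq1$. Using $\ln(1/q^2)\leq(1-q^2)/q$, the integral is at most
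\[
\frac{(1-a)^2u^2}{2(1-u)}+(1-a)u\ln\frac{1-u}{1-a}\leq\frac{q^4u}{8}+(1-q^2)\,qu(1-u).
\]
We have $\max_{s\geq0}(s-s^7/4)=\frac67(\frac47)^{1/6}<2\sqrt\kappa$. Taking $s=\sqrt q$ gives $q-2\sqrt{\kappa q}\leq q^4/4$. As $\kappa+qu^2\geq2u\sqrt{\kappa q}$, we get $qu(1-u)\leq\kappa+q^4u/4$. The integral is therefore at most
\[
\kappa(1-q^2)+q^2u\cdot\frac{q^2(3-2q^2)}{8}\leq\kappa(1-q^2)+\frac{9}{64}q^2u\leq\kappa(1-q^2+q^2u)=\kappa a.\qedhere
\]
\end{proof}

\begin{lemma}\label{pay}
Let $Q$ have CTRs $\alpha=\gamma_1\geq\gamma_2\geq\cdots$, and let $(\omega,\ub)$ screen $Q$ with ratio $\alpha$. With $y_i$ as in \eqref{insert}, put $J=\sum_{i\geq2}(\gamma_{i-1}-\gamma_i)y_i$. Let $\ell$ have the largest value in $Q$, and let $U$ be the total utility of the members of $Q\setminus\{\ell\}$ with value above $\omega$. Then $KJ\leq\alpha\omega$, and
\[
KJ\leq\varphi U+\delta(\alpha\omega-\ub)^+\qquad\text{for }(\varphi,\delta)=(1,\tfrac14)\text{ and }(0.7,0.7).
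\]
\end{lemma}
\begin{proof}
$J$ is the integral of $\alpha-\gamma_{N(t)}\leq\alpha-x(t)$ over $\omega<t<w_\ell$. So the first claim follows from \eqref{psi} and Lemma \ref{area}. For the second we may scale so that $\omega=1$.

Take a nonzero term $\Delta y_i$ of $J$, where $\Delta=\gamma_{i-1}-\gamma_i$, and put $x=\gamma_i<\alpha$. One of the $i$ largest values has CTR at most $x$, so \eqref{height} gives $y_i\leq Y:=(\min\{x,\ub\}-\alpha\ub)/(1-x)$. The advertiser with the $i$-th largest value has utility at least $y_i+\alpha\ub$. The $\Delta$'s sum to at most $\alpha$, so it suffices to show
\[
K\Delta y\leq\varphi(y+\alpha\ub)+\delta\Delta(1-\ub/\alpha)^+\qquad\text{for }0\leq\Delta\leq\alpha-x,\ 0\leq y\leq Y.
\]
The case $\ub>\alpha$ follows from the case $\ub=\alpha$. The inequality is affine in each of $\Delta$ and $y$, and trivial when either is zero, so take $\Delta=\alpha-x$ and $y=Y$. It is then affine in $\ub$ on $[0,x]$ and on $[x,\alpha]$, and trivial at $\ub=0$. Two points remain.

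At $\ub=\alpha$ we need $K(\alpha-x)(x-\alpha^2)\leq\varphi x(1-\alpha^2)$. This holds because $K/10<\varphi$ and
\[
(\alpha-x)(x-\alpha^2)/x\leq\alpha(1-\sqrt\alpha)^2\leq(1-\alpha)/10 .
\]
The last step is $10s^2(1-s)\leq1+s$ for $s=\sqrt\alpha$, and its left side is at most $\min\{5s/2,40/27\}$.

At $\ub=x$, write $x=\alpha(1-s^2)$ with $s\in[0,1]$. We need
\[
K\alpha(1-\alpha)s^2(1-s^2)\leq\varphi(1-s^2)(1-\alpha x)+\delta s^4(1-x).
\]
Now $1-\alpha x\geq2(1+s)\alpha(1-\alpha)$ and $1-x\geq(1+s)^2\alpha(1-\alpha)$, the difference being $(1-\alpha-\alpha s)^2$ in both cases. So it suffices that
\[
Ks^2(1-s)\leq2\varphi(1-s^2)+\delta s^4(1+s).
\]
For $(0.7,0.7)$, the left side is at most $4K/27<0.96$ and the right side is $0.7(1+(1-s^2)^2+s^5)$. We have $(1-s^2)^2+s^5\geq3/8$: this is immediate for $s\leq0.6$, and for larger $s$ the Cauchy--Schwarz inequality gives the lower bound $s/(1+s)$.

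For $(1,\frac14)$, the claim reads $K(1-s)(s-s_0)(s+s_1)\leq s^4(1+s)/4$, where $s_0=\sqrt3-1$ and $s_1=1-1/\sqrt3$. It is trivial for $s\leq s_0$. For $s>s_0$ it follows from $s+s_1\leq0.72(1+s)$ and $(1-s)(s-s_0)\leq s^2(1-s_0)^2/(4s_0)\leq0.046s^4$.
\end{proof}

\subsection{The upper bound}
We prove \eqref{goal} by induction on the length $n$ of the ladder. The case $n=1$ is trivial. Let $n\geq2$, $\alpha_1=1$, $a=\alpha_2$ and $W=w_1$. If $j\geq2$ and $r_j<r_{j-1}$, then $j,\ldots,n$ is itself a ladder, so
\begin{equation}\label{ih}
KL_j\leq\sum_{k\geq j}S_k .
\end{equation}

Steps 1 and 2 replace the ladder by a simpler list. This list has a first entry with CTR 1 and value $\omega\geq b_2$, followed by a set $Q\subseteq\{2,\ldots,n\}$ of original entries. Its loss $L'$ and welfare $SW'$ will satisfy
\[
KL-SW\leq KL'-SW'-R
\]
for some \emph{credit} $R\geq0$. We also obtain $\ub$ such that $(\omega,\ub)$ screens $Q$ with a ratio at least as large as every CTR in $Q$. Steps 3 and 4 then show that $KL'\leq SW'+R$.

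\medskip\noindent\textbf{Step 1: merging the first two slots.}
If slot 2 is a record or $w_2\geq W$, take $\omega=W$, $\ub=u_1$, $Q=\{2,\ldots,n\}$ and $R=0$.

Otherwise take $Q=\{3,\ldots,n\}$. Put $M=\max_{k\geq3}w_k$, $V=\min\{W,M\}>w_2$ and $D=w_2-b_3$. We will choose $\omega=w_2+\tau\in[w_2,V]$. For $k\in Q$,
\begin{equation}\label{two}
z_k(\omega)\leq aD+\alpha_3\tau,\qquad u_k\geq w_k-(1-a)V-ab_2 .
\end{equation}
The first bound follows from (D) for slot 2. The second follows from (U) and (P) for slot 1 if $V=W$, and from (U) for slot 2 if $V=M$. Let $N=N(t)$ count the values in $Q$ above $t$. By \eqref{insert},
\begin{align*}
L&=L_3+\int_{w_2}^M(a-\alpha_{N+2})\,dt+\int_V^M(1-\alpha_{N+1})\,dt,\\
L'&=L_3+\int_\omega^M(1-\alpha_{N+2})\,dt .
\end{align*}
Since $\alpha_{N+1}\geq\alpha_{N+2}\geq x(t)$, we get $L-L'\leq E_1+E_2$, where
\[
E_1=\int_{w_2}^\omega(a-x(t))\,dt-(1-a)(V-\omega),\qquad E_2=\int_V^M(a-x(t))\,dt .
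\]

\noindent$\boldsymbol{Case\ 1}$: $r_2\geq a$.

Here (P) gives $w_2-b_2\geq aD$. Take $\omega=(V+aw_2)/(1+a)$, so that $V-\omega=a\tau$, and $\ub=a(D+\tau)$. By \eqref{two}, $(\omega,\ub)$ screens $Q$ with ratio $a$. Also $SW-SW'\geq a\omega$. So we can take $R=0$ once we show that $E_1+E_2\leq\kappa a\omega$.

After dividing the CTRs of $2,\ldots,n$ by $a$, the pair $(w_2,D)$ also screens $Q$ with ratio $a$. Applying \eqref{psi} to both pairs gives
\[
E_1\leq a\int_0^\tau\psi_{w_2,D}(s)\,ds,\qquad E_2\leq\int_{a\tau}^\infty\psi_{\omega,\ub}(y)^+\,dy .
\]
Put $c=1-a$. Suppose first that $\tau b_3<cDw_2$. Then $\ub/\omega\leq D/w_2$. Together with $\ub\geq aD$ and $\omega\geq aw_2$, this gives $\psi_{w_2,D}(y/a)\leq\psi_{\omega,\ub}(y)$. Hence $E_1+E_2\leq\int_0^\infty\psi_{\omega,\ub}^+\leq\kappa a\omega$ by Lemma \ref{area}.

Suppose instead that $\tau b_3\geq cDw_2$. Then $\psi_{w_2,D}(s)=cD/s-c$ for $s\geq\tau$. Using $\psi_{\omega,\ub}(y)\leq c(\ub-y)/y$ and the fact that $1/s$ is decreasing,
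\[
E_2\leq ac\int_\tau^{\tau+D}\frac{\tau+D-s}{s}\,ds\leq ac\int_\tau^{\tau+D/2}\frac Ds\,ds
=a\int_\tau^{\tau+D/2}\psi_{w_2,D}+\frac{acD}{2}.
\]
Lemma \ref{area} gives $E_1+E_2\leq\kappa a^2w_2+acD/2$. If $b_3>0$ then $cw_2+\tau\geq cw_2^2/b_3\geq4cD$, and if $b_3=0$ then $cD=0$. In both cases $cD/2\leq\kappa(cw_2+\tau)$, so again $E_1+E_2\leq\kappa a\omega$.

\medskip\noindent$\boldsymbol{Case\ 2}$: $r_2<a$.

If $K(L-L_2)\leq W$, then \eqref{ih} with $j=2$ proves \eqref{goal}. Assume otherwise. Then $M>W$, and we scale so that $V=W=1$. Write $\alpha=\alpha_3<a^2$, $r=r_2$ and $y=M-1$. Apply \eqref{height} to $(W,u_1)$ and exchange the order of integration. For $p\in\{a,1\}$ this gives
\[
\int_1^M(p-x(t))\,dt\leq\int_0^p\frac{(\min\{x,u_1\}-au_1)^+}{1-\alpha}\,dx\leq\frac{(1-a)p^2}{2(1+a)(1-\alpha)} .
\]
For $p=1$ the left side is at least $L-L_2>\kappa$. So $a<1$, $y>\kappa$, and $\xi=(1-\alpha)/(1-a)$ satisfies
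\[
1+a<\xi<\frac{K}{2(1+a)} .
\]
Also \eqref{height} gives $y\leq\alpha/\xi$, so $\kappa(1+a)<\alpha<a^2$. These inequalities imply $0.47<a<0.8$ and $0.22<\alpha<0.64$. For $p=a$ we get $E_2\leq a^2/(2(1+a)^2)\leq a/8$.

Put $\eta=1-w_2$ and $\tau=(1-a)\eta$. Then $E_1\leq0$ and $SW-SW'=a$, so we can take $R=0.19a\leq(1-K/8)a$. Let $\ub=aD+\alpha\tau$ and $T=\alpha D$. By (P), $a(w_2-b_2)\geq T$, so \eqref{two} gives $z_k(\omega)\leq\ub$ and $u_k\geq w_k-\omega+T$ on $Q$. For the advertiser of value $M$ these yield $(1-\alpha)y\leq(a-\alpha)(D-\eta)$, and hence $\eta\leq D-y/a$. With $d=\min\{D,r\}$ we obtain
\[
T-\alpha\ub=\alpha(1-a)(D-\alpha\eta)\geq\alpha(1-a)(1-\alpha+\kappa)d .
\]
In particular, $(\omega,\ub)$ screens $Q$ with ratio $\alpha$. For Step 4 we record that
\begin{equation}\label{spare}
\big(K-(K+1)\alpha\big)(T-\alpha\ub)+(1-\alpha)R\geq g_3 .
\end{equation}
Indeed, $\alpha(K-(K+1)\alpha)\geq1$ in our range of $\alpha$, so the left side is at least $(1-a)(1-\alpha+\kappa+0.19\xi)d$. On the other hand, $g_3\leq(a-\alpha)D$ by (D), and $g_3\leq\alpha b_3\leq\alpha(1-D)$. So $g_3\leq(a-\alpha)d=(1-a)(\xi-1)d$. It remains to see that $2+\kappa-\alpha\geq0.81\xi$. This follows from $(2+\kappa-a^2)(1+a)\geq0.405K$, which holds at $a=0.47$ and $a=0.8$, and between them by concavity.

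\medskip\noindent\textbf{Step 2: removing non-records of high value.}
As long as the first non-record $k$ in $Q$ has $w_k\geq\omega$, remove $k$ and its slot from the list. Let $k$ be the $i$-th entry of the list, and consider \eqref{level}.

For $t<w_k$, the earlier members of $Q$, the entry $k$ and some later entry all have values above $t$. So $N(t)\geq i$, and both sums in \eqref{level} drop by $\alpha_k$. For $t\geq w_k$, the integrand changes only if $N(t)\geq i$, and then it drops by $\alpha_k-\gamma_{N(t)+1}\leq\alpha_k-x(t)$. By \eqref{psi} and Lemma \ref{area} with ratio $\alpha_k$, the loss drops by at most $\kappa\alpha_k\omega$. The welfare drops by $\alpha_kw_k$, so we add $\alpha_k(w_k-\omega)$ to $R$.

When this ends, let $j$ be the first non-record in $Q$, if there is one. Then $w_j<\omega$ and $Q\supseteq\{j,\ldots,n\}$. From now on, $\alpha$ is the largest CTR in $Q$, $M=w_\ell$ is the largest value in $Q$, and $y=(M-\omega)^+$. We write $S,u,g,r$ for $S_j,u_j,g_j,r_j$. With $J$ and $U$ as in Lemma \ref{pay}, equation \eqref{insert} gives
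\begin{equation}\label{split}
L'=(1-\alpha)y+J+L_j ,
\end{equation}
where $L_j=0$ if there is no $j$. Neither $\ell$ nor $j$ contributes to $U$.

\medskip\noindent\textbf{Step 3: the first slot of $Q$ is a record.}
We may take this slot as $\ell$. Put $c=b_{\ell+1}$, $\bar\omega=\min\{\omega,M\}\geq c$, $C=1+1/\alpha$ and $A_0=(K-(K+1)\alpha)^+$. By \eqref{key}, $C\geq A_0$. We claim that
\[
\Lambda:=\omega+\alpha M-K(1-\alpha)y\geq\alpha\big((C-A_0)\bar\omega+A_0c\big).
\]
If $y=0$, this follows from $\Lambda\geq\alpha C\bar\omega$. If $y>0$, then $\Lambda\geq\alpha C\omega-A_0y$, and screening gives $(1-\alpha)y\leq(1-\alpha)z_\ell(\omega)$. So $A_0y\leq A_0\alpha(\omega-c)$, which proves the claim.

By \eqref{split}, we must show that $KJ+KL_j\leq\Lambda+\sum_{k\in Q\setminus\{\ell\}}S_k$. Since $\alpha\omega-\ub\leq\alpha c$, Lemma \ref{pay} gives $KJ\leq\varphi U+\delta\alpha c$. As $\Lambda\geq\alpha c$, we are done if there is no $j$. Otherwise $\bar\omega\geq w_j$ and $\bar\omega\geq c\geq b_j$. So for both pairs $(\varphi,\delta)$,
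\begin{equation}\label{left}
\Lambda+\varphi U-KJ\geq\alpha\big((C-\delta-A)w_j+Ab_j\big),\qquad A=(A_0-\delta)^+ .
\end{equation}
Note that $C-\delta-A\geq0$ and $L_j\leq G_j\leq\alpha_jb_j=S-u+g$.

\medskip\noindent$\boldsymbol{Case\ 1}$: $r\geq r_{j-1}$.

Put $m=r_{j-1}$ and use $(\varphi,\delta)=(1,\frac14)$. Since $\alpha\geq\alpha_j/m$, by \eqref{left} it suffices to prove
\[
KL_j+\frac Am(u-g)\leq\Big(1+\frac{3}{4m}+\frac1{\alpha m}\Big)S .
\]
If $A/m\geq K$, this follows from $L_j\leq S-u+g$. Otherwise use $g\leq(1-m)u$, which is (P). By Lemma \ref{gaps} and \eqref{elem}, the left side is at most
\[
u\big(K(1-m)+A+K\ln(S/u)\big)\leq Ke^{A/K-m}S .
\]
If $A>0$, then $A/K=1-\kappa/4-(1+\kappa)\alpha$. The AM--GM inequality with weights $\frac14,\frac14,\frac12$ and \eqref{elem} give
\[
e^{m+(1+\kappa)\alpha}\Big(1+\frac3{4m}+\frac1{\alpha m}\Big)\geq2\cdot3^{1/4}\Big(\frac{4e}3\Big)^{3/4}\sqrt{2e(1+\kappa)}>17.3 ,
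\]
while $Ke^{1-\kappa/4}<17$. If $A=0$, the weights $\frac14,\frac34$ give $e^m(1+\frac7{4m})\geq4^{1/4}(28e/9)^{3/4}>7>K$.

\medskip\noindent$\boldsymbol{Case\ 2}$: $r<r_{j-1}$.

Use $(\varphi,\delta)=(0.7,0.7)$. If $A=0$, then $C-A_0\geq1$, so $\Lambda\geq\alpha\bar\omega\geq KJ$ by Lemma \ref{pay} (note that $J=0$ if $M\leq\omega$). Then \eqref{ih} finishes the proof.

Let $A>0$ and $K_1=0.7K$. By \eqref{ih}, $KL_j\leq K_1L_j+0.3\sum_{k\geq j}S_k$. This leaves at least $0.7(S+U)$ of the welfare of $Q\setminus\{\ell\}$ unused. By \eqref{left} it suffices to prove
\begin{equation}\label{mix}
K_1L_j+A(u-g)\leq CS .
\end{equation}
If $A\geq K_1$, this follows from $L_j\leq S-u+g$. So let $A<K_1$. Here (P) gives $g\leq(1-r)u$. If $u\leq rS$, Lemma \ref{gaps} and \eqref{elem} bound the left side of \eqref{mix} by
\[
u\Big(2K_1(1-r)+Ar+K_1\ln\frac{rS}u\Big)\leq K_1re^{1-(2-A/K_1)r}S\leq\frac{K_1^2S}{2K_1-A}.
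\]
This is at most $CS$, because the Cauchy--Schwarz inequality gives
\begin{align*}
C(2K_1-A)&=(1+1/\alpha)\big(0.4K+0.7+(K+1)\alpha\big)\\
&\geq\big(\sqrt{0.4K+0.7}+\sqrt{K+1}\big)^2>20.6>K_1^2 .
\end{align*}
If $u>rS$, then $g-(u-rS)$ and $G_{j+1}$ are both at most $r(S-u)$. By Lemma \ref{gaps}(a), the left side of \eqref{mix} is at most $(2K_1-A)r(S-u)+Au$, which is affine in $u$. At $u=rS$ it equals the expression just bounded, and at $u=S$ it equals $AS\leq CS$.

\medskip\noindent\textbf{Step 4: the first slot of $Q$ is $j$.}
Now slot 2 is not a record, so $M\geq\omega$ by Step 1, and $j\geq3$. Put $z=z_j(\omega)\leq\ub$ and $E=\omega-b_j>0$. By \eqref{split} and Lemma \ref{gaps}(a),
\[
L'\leq y+z-u_\ell+J+G_{j+1}.
\]
Let $\alpha_-\approx0.2017$ and $\alpha_+\approx0.6644$ be the roots of $\alpha(K-(K+1)\alpha)=1$. Define
\[
(\mu,H)=\begin{cases}
\big(0,\ K-(K+1)\alpha\big)&\text{if }\alpha<\alpha_-,\\
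\big(1/(1-\alpha),\ K-1-(K+1)\alpha\big)&\text{if }\alpha_-\leq\alpha\leq\alpha_+,\\
\big(2.9,\ K-7.276\sqrt\alpha\big)&\text{if }\alpha>\alpha_+ .
\end{cases}
\]
In each range $\mu(1-\alpha)\leq1$ and $H\leq1/\alpha$; in the middle range the latter is \eqref{key}. We first show that
\begin{equation}\label{head}
K(y+z-u_\ell)-u_\ell\leq Hz+R .
\end{equation}
Let $T$ be any number with $u_\ell\geq y+T$. By (U), also $u_\ell\geq\alpha(y+E)$. Taking these with weights $K+1-\mu$ and $\mu$, the left side of \eqref{head} is at most
\begin{equation}\label{head2}
Kz-(K+1-\mu)T-\mu\alpha E .
\end{equation}
Suppose $j=3$ and we came through Case 2 of Step 1. Then $\alpha$ is in the middle range and $\alpha E=z-g_3$. With the $T$ of that case, \eqref{head2} equals $Hz-(K+1-\mu)(T-\alpha z)+\mu g_3$, and \eqref{head} follows from \eqref{spare}.

Otherwise, slot $j-1$ was removed in Step 2 or merged in Case 1 of Step 1. Put $\hat a=\alpha_{j-1}$ and $\zeta=(w_{j-1}-\omega)^+$. In both situations we can take $T=\hat az$, and $R\geq\hat a\zeta$. Condition (D) for slot $j-1$ gives $z\leq\hat aE+(\hat a-\alpha)\zeta$. Since $\mu\alpha(1-\alpha/\hat a)\leq\hat a$, expression \eqref{head2} is at most
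\[
\big(K-(K+1-\mu)\hat a-\mu\alpha/\hat a\big)z+R .
\]
In the first two ranges the coefficient of $z$ is nonincreasing in $\hat a\geq\alpha$ and equals $H$ at $\hat a=\alpha$. In the third it is at most $H$ by AM--GM. This proves \eqref{head}.

Next, $SW'\geq\omega+S+P_{j+1}+u_\ell+U$, and Lemma \ref{pay} gives $KJ\leq U+(S-u)/4$. Since $H\leq1/\alpha$ and $\omega>w_j$, we have $\omega-Hz\geq S/\alpha-Hu$. By \eqref{head} and Lemma \ref{gaps}(c), the bound $KL'\leq SW'+R$ therefore follows from
\[
u\big(H-0.168+(K-1)\ln(S/u)\big)\leq(1/\alpha+3/4)S .
\]
By \eqref{elem}, it suffices to check
\[
F:=(K-1)\exp\Big(\frac{H-0.168}{K-1}-1\Big)\leq\frac1\alpha+\frac34 .
\]
\begin{itemize}
\item For $\alpha<\alpha_-$ we have $H\in[4.9,K]$. Here $F$ is convex in $H$, and is below $5$ and $6.6$ at the two ends. So $F\leq H+3/4\leq1/\alpha+3/4$.
\item In the middle range, $F\leq5.3e^{-\lambda\alpha}$ with $\lambda=\frac{K+1}{K-1}$. AM--GM with weights $\frac34,\frac14$ and \eqref{elem} give $e^{\lambda\alpha}(1/\alpha+3/4)\geq3^{1/4}(16e\lambda/9)^{3/4}>5.4$.
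\item For $\alpha>\alpha_+$, the formula for $F$ is convex in $\alpha$. It is below $2.16$ at $\alpha=0.66$ and below $1.69$ at $\alpha=1$. So $F\leq3.15-1.44\alpha\leq1/\alpha+3/4$.
\end{itemize}
This completes the induction, and $POA^*_n\leq1+\kappa=2/\sqrt3$.

\subsection{Tightness}
Let $n\geq3$, $a=(\sqrt3-1)/2$ and $\boldsymbol\alpha=(1,a,\ldots,a)$. A high advertiser has value $M\in(1,1+a)$, a low advertiser has value 1, and the others have value 0. Since $(1-a)M<1-a^2$, we can choose $p$ and $q$ with
\[
0<p<1-a,\qquad(1-a)M<q<1-a+ap .
\]
The low advertiser bids $q$, the high advertiser bids $p<q$, and the others bid 0, which is always a best response for them. The low advertiser strictly prefers to keep the first slot, as $1-p>a$. The high advertiser strictly prefers not to take it, as $aM>M-q$. So this is a Nash equilibrium.

Let each advertiser switch to a uniform bid on $[0,B]$ with probability $\varepsilon^2$. With a further probability $\varepsilon$, let it switch to a uniform bid on $(0,p)$ if it is the low advertiser, on $(q,B)$ if it is the high advertiser, and on $(p,q)$ otherwise. For small $\varepsilon$, the strict preferences above let us restrict the low advertiser to $(p,B]$ and the high advertiser to $(0,q)$; a bid that ties with an atom is no better than one of its one-sided limits.

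The derivative of expected utility at a bid $\beta$ is the sum, over opponents, of the opponent's density at $\beta$ times the expected gain from overtaking it. Up to a positive factor and an error $O(\varepsilon)$, it equals
\[
\begin{array}{lll}
\text{low:}&(1-\beta)-a(1-p)>0\ \text{ on }(p,q),&(1-\beta)-a<0\ \text{ on }(q,B);\\[2pt]
\text{high:}&(1-a)M-\beta>0\ \text{ on }(0,p),&-a\beta<0\ \text{ on }(p,q).
\end{array}
\]
All four expressions are bounded away from zero. So $q$ and $p$ are exact best responses for small $\varepsilon$, and the equilibrium is strongly perfect. As $M\to1+a$,
\[
\frac{OPT}{SW}=\frac{M+a}{1+aM}\longrightarrow\frac{1+2a}{1+a+a^2}=\frac2{\sqrt3}.
\]
This proves Theorem \ref{main}.\qed

\medskip
\emph{Remark}: The worst case exchanges only two advertisers, but it needs the mistakes of a third. When $n=2$ and $\alpha_2<1$, the only best response of advertiser $i$ to a bid of full support is $(1-\alpha_2)v_i$. Hence $POA^*_2=1$, compared with 1.25 for conservative Nash equilibria \cite{PT}.

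\begin{thebibliography}{99}
\bibitem{C} I. Caragiannis, C. Kaklamanis, P. Kanellopoulos, M. Kyropoulou, B. Lucier, R. Paes Leme and \'E. Tardos. Bounding the inefficiency of outcomes in generalized second price auctions. \emph{Journal of Economic Theory}, 2015. arXiv:1201.6429.
\bibitem{D} W. Ding, T. Wu, T. Qin and T.-Y. Liu. Pure price of anarchy for generalized second price auction. arXiv:1305.5404, 2013.
\bibitem{EOS} B. Edelman, M. Ostrovsky and M. Schwarz. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. \emph{American Economic Review}, 2007.
\bibitem{H} T. Hashimoto. Equilibrium selection, inefficiency, and instability in Internet advertising auctions. Working paper, 2010.
\bibitem{LP} B. Lucier and R. Paes Leme. Improved social welfare bounds for GSP at equilibrium. arXiv:1011.3268, 2010.
\bibitem{MM} P. Milgrom and J. Mollner. Equilibrium selection in auctions and high stakes games. \emph{Econometrica}, 2018.
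\bibitem{MM2} P. Milgrom and J. Mollner. Extended proper equilibrium. \emph{Journal of Economic Theory}, 2021.
\bibitem{N} T. W. L. Norman. Evolutionary stability in the generalized second-price auction. Manuscript, 2019.
\bibitem{PT} R. Paes Leme and \'E. Tardos. Pure and Bayes-Nash price of anarchy for generalized second price auction. In \emph{FOCS}, 2010.
\bibitem{S} R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory}, 1975.
\bibitem{SS} L. K. Simon and M. B. Stinchcombe. Equilibrium refinement for infinite normal-form games. \emph{Econometrica}, 1995.
\bibitem{V} H. R. Varian. Position auctions. \emph{International Journal of Industrial Organization}, 2007.
\end{thebibliography}

\end{document}
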